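# The Counting Power of Uniform Attention under Causal Masking

Claude

*Autonomous unpublished manuscript*

## Abstract

Sälzer, Köcher, Kozachinskiy, Zetzsche and Lin showed that unmasked transformers with uniform attention capture all semialgebraic counting properties. We prove that their theorem fails under causal masking. If a masked uniform-attention transformer recognizes a semialgebraic property, then every scaling limit of that property is bounded by finitely many hyperplanes. In particular, no such transformer can compare one count with the square of another, or with the product of two others. The lower bound holds at every depth and width, with real weights and exact arithmetic. It assumes piecewise affine position-wise maps (ReLU and threshold nodes, but no layer normalization), and it permits periodic and rational positional encodings.

We complement the lower bound with constructions that use a start marker. Masked uniform attention can compare a count with polylogarithmic functions of the length, which goes beyond semialgebraic properties. Masked softmax attention recovers all semialgebraic properties and, given threshold nodes, all of C-RASP with polynomial inequalities. Under these conventions, both open questions of Sälzer et al. have positive answers.

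## 1 Introduction

A *counting property* is a language in which membership depends only on how often each letter occurs. Majority, $|w|_a>|w|_b$, is a linear example. Sälzer et al. (2026) showed that transformers without positional encodings capture every *semialgebraic* counting property, that is, every Boolean combination of polynomial inequalities in the counts. The examples in their main experiment are

$$L_k=\{w\in\{a,b\}^+ : |w|_b\le |w|_a^k\}.$$

Their construction needs only ReLU networks and *uniform* attention, which averages over all positions. They also showed that general average hard attention gives nothing more.

The construction first sends a letter frequency to every position and then averages it again. This requires early positions to see the whole word. Under the causal mask used in language models, each position sees only a prefix, so the second average depends on the order of the letters. A deeper construction might cancel this dependence, or arrange that it never affects the sign of the output.

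**Research Question.** *Can uniform attention still express nonlinear counting properties under causal masking?*

The nearest known limitation concerns the programming language C-RASP, whose counting properties are semilinear (Sälzer et al., 2026, Proposition 5.1). However, C-RASP turns counts into truth values before counting again. It never averages an average, which is the operation behind nonlinear counting. Arguments that bound the information passed from a prefix to a suffix do not help either, since the counts themselves can be passed.

We call a causally masked transformer with uniform attention a *uniform decoder*. Throughout, its position-wise maps are piecewise affine, and its positional encoding, if it has one, is a rational function of the position on each residue class of some period. Its depth, width and real weights are arbitrary, and its arithmetic is exact.

A *limit shape* of a semialgebraic property is the region obtained by letting each count grow as a fixed positive power of the length and rescaling. For example, $L_2$ has the limit shape $\xi_b\le\xi_a^2$. Our main result rules out every curved shape of this kind.

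**Theorem 1.1.** *If a uniform decoder recognizes a semialgebraic counting property, then every limit shape of the property is polyhedral.*

**Corollary 1.2.** *No uniform decoder recognizes $L_k$ for any $k\ge2$, or $|w|_a|w|_b>|w|_c$, or $(|w|_a-|w|_b)^2>|w|$.*

The errors are not confined to borderline inputs. For instance, every uniform decoder misclassifies an infinite sequence of inputs for $L_2$ on which $|w|_b/|w|_a^2$ stays bounded away from $1$.

Masking also adds some power. Sälzer et al. ask whether masked softmax transformers capture counting properties that are not semialgebraic. With a start marker, uniform attention already does.

**Theorem 1.3.** *Let $M_f=\{w\in\{a,b\}^+:|w|_b<f(|w|)\}$.*

1. *For each $k\ge1$ there is $f(n)\sim(\log n)^k/k!$ such that $M_f$ is recognized by a uniform decoder with $k+1$ layers, a start marker, rational ReLU networks and no positional encoding. This $M_f$ is not semialgebraic.*
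2. *If $f(n)\sim cn^\gamma$ with $c>0$ and $0<\gamma<1$, then no uniform decoder recognizes $M_f$.*

Thus masked and unmasked uniform attention, without positional encodings, have incomparable counting power.

Finally, uniformity cannot be dropped from Theorem 1.1. The next result also addresses the second question of Sälzer et al., which concerns C-RASP extended by polynomial inequalities.

**Theorem 1.4.** *Masked softmax transformers with a start marker, rational weights, ReLU networks and no positional encoding recognize every semialgebraic counting property. If threshold nodes are also allowed, they recognize every language of polynomial C-RASP.*

**Organization.** Section 2 defines decoders and limit shapes. Section 3 contains the main argument, and Section 4 derives Theorem 1.1 from it. Section 5 proves the remaining results. Section 6 discusses related work and open problems.

## 2 Framework: Decoders and Limit Shapes

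For a word $w$ over an alphabet $\Sigma$ of size $m$, let $\Psi(w)\in\mathbb N^m$ be its vector of letter counts. A counting property is *semialgebraic* if it is defined by a Boolean combination of conditions $p(\Psi(w))>0$, where the $p$ are nonzero integer polynomials. We compare languages on nonempty words.

### 2.1 Decoders

A map between real vector spaces is *piecewise affine* if it has finitely many affine *guards* such that the map is affine on each set where the signs ($-$, $0$ or $+$) of all guards are fixed. Continuity is not required. Every network of ReLU nodes and threshold nodes $x\mapsto[x>0]$ computes such a map.

A positional encoding $\rho:\{1,2,\dots\}\to\mathbb R^d$ is *rational-periodic* if, on each residue class modulo some period, every coordinate is a rational function with real coefficients. Examples are $0$, $1/i$, $i^2$ and $(-1)^i$.

**Definition 2.1.** A *uniform decoder* consists of a letter embedding $\iota$, a rational-periodic encoding $\rho$, and piecewise affine maps $F_1,\dots,F_\ell$. It may put a start marker before the input word and an end marker after it. On the resulting sequence $c_1\cdots c_\nu$ it computes

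$$\mathbf x^0_i=\iota(c_i)+\rho(i),\qquad 
\mathbf x^k_i=F_k\Big(\mathbf x^{k-1}_i,\ \frac1i\sum_{j\le i}\mathbf x^{k-1}_j,\ \frac1{i-1}\sum_{j<i}\mathbf x^{k-1}_j\Big),$$

where the last argument is $0$ for $i=1$. It accepts if the first coordinate of $\mathbf x^\ell_\nu$ is positive.

The definition allows strict and non-strict masks together. Value matrices, residual connections and any number of uniform heads can be absorbed into the $F_k$. Layer normalization and smooth or gated activations are not covered.

Masked softmax and average hard attention are defined as usual, by normalizing bilinear query–key scores over the positions $j\le i$.

### 2.2 Limit Shapes

Let $O=(0,\infty)^m$. A *scale* is a vector $\alpha\in(0,1]^m$ whose largest entry is $1$. For $\lambda>0$ we write $\lambda^\alpha\xi=(\lambda^{\alpha_a}\xi_a)_a$, and similarly $x/N^\alpha=(x_a/N^{\alpha_a})_a$.

Give the $a$-th variable the weight $\alpha_a$. The *leading form* $p^\alpha$ of a polynomial $p$ is the sum of its terms of largest weight.

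Fix a description of a semialgebraic property $L$. Let $V\subseteq O$ be the set where at least one of its leading forms vanishes. Replace each polynomial in the description by its leading form, and let $S$ be the set of points of $O\setminus V$ that satisfy the result. Then $S$ is open and $V$ is nowhere dense. Since leading forms dominate, we have, as $N\to\infty$:

$$\text{if }\ \Psi(w_N)/N^\alpha\to\xi\in O\setminus V,\ \text{ then eventually }\ (w_N\in L\iff\xi\in S).\tag{1}$$

**Definition 2.2.** The *limit shape* $L^\alpha$ is the closure of $S$ in $O$. It is *polyhedral* if it is the closure in $O$ of a union of chambers into which finitely many real hyperplanes through the origin divide $O$.

By (1), the set $L^\alpha$ does not depend on the description of $L$. It is semialgebraic and invariant under all dilations $\xi\mapsto\lambda^\alpha\xi$.

## 3 Freezing a Uniform Decoder

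Fix a uniform decoder $T$, an alphabet $\Sigma=\{1,\dots,m\}$ and a scale $\alpha$. After renaming letters, $\alpha_1=1$. Put

$$B=\{2,\dots,m\},\qquad \tau(\xi)=\sum_{a:\,\alpha_a=1}\xi_a .$$

If $\Psi(w_N)/N^\alpha\to\xi$, then $|w_N|/N\to\tau(\xi)$.

We feed $T$ in blocks. Fix a morphism $h$ that maps every letter of $\Sigma$ to an input word of length $q$, where $q\ge1$ is a multiple of the period of $\rho$. If $T$ has an end marker, let $\hat h(w)=h(w)$. Otherwise, let $\hat h(w)$ be $h(w)$ followed by one fixed letter, which we treat as the end marker. On a first reading, one may take $\hat h$ to be the identity.

Let $\mathcal P=\mathbb R[t,t^{-1},\log t]$, a space of analytic functions on $(0,\infty)$. Let $\mathcal P_-$ be the span of the functions $t^j\log^k t$ with $j\le-1$. It contains no nonzero constant, so differentiation is injective on $\mathcal P_-$.

A *wall* is the set of solutions in $O$ of an equation

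$$\varphi_1(\tau(\xi))+\sum_{b\in B}\varphi_b(\tau(\xi))\,\xi_b=0,\tag{2}$$

where $\varphi_1,\dots,\varphi_m\in\mathcal P$ are not all zero. A nonempty set $Z\subseteq O$ is *curved* if no nonempty relatively open subset of $Z$ lies in a wall.

A *window* consists of an open box $C=\prod_a(\xi^-_a,\xi^+_a)$ with $\xi^-\in O$, and of words $w_N$, given for infinitely many $N$, such that $\Psi(w_N)/N^\alpha\to\xi^-$. Its *continuations at $N$* are the words $w$ that begin with $w_N$ and satisfy $\Psi(w)/N^\alpha\le\xi^+$ coordinatewise. By appending the missing letters to $w_N$, we see that every point of $C$ is a limit of rescaled counts of continuations.

**Proposition 3.1.** *For every curved set $Z$ there is a window whose box meets $Z$ and such that $T$ gives the same answer on $\hat h(w)$ for all continuations $w$.*

**Overall idea.** We fix the signs of the guards one at a time, by extending the prefix and shrinking the box. Once the guards of the lower layers are fixed, the next guard is an iterated sum over the continuation. After normalization it converges to an iterated integral. If this integral vanishes for every order of the letters that leads to $Z$, then $Z$ lies locally in a wall. Otherwise, some order makes the integral nonzero, and we follow that order almost to its end.

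A guard may be extremely small, or exactly zero, because of cancellations. We therefore need error estimates relative to the size of the guard itself, and we develop these first.

### 3.1 Iterated Sums

Identify real sequences that agree for all large $n$, and put $\Delta f(n)=f(n+1)-f(n)$. A *tower* is a list $v_0=1,v_1,\dots,v_D$ in which each $\Delta v_j$ is an $\mathbb R(n)$-linear combination of earlier members. Let $\mathcal H$ consist of all $\mathbb R(n)$-linear combinations of members of a tower.

The set $\mathcal H$ is closed under the shift $n\mapsto n+1$. It is closed under addition, by concatenating towers, and under indefinite summation, by extending a tower. It is also closed under multiplication, because the pairwise products of two towers form a tower in lexicographic order.

**Lemma 3.2.** *Each $f\in\mathcal H$ has an expansion $\sum_{j\le j_0}n^jP_j(\log n)$ with real polynomials $P_j$, in the following sense. For every $M\ge0$, the sum $f_M$ of the terms with $j\ge-M$ satisfies $f(n)=f_M(n)+O(n^{-M-1/2})$. If all $P_j$ vanish, then $f=0$.*

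*Proof.* Rational functions have such expansions. Sums and products preserve their existence, and so does indefinite summation, by the Euler–Maclaurin formula. An expansion is clearly unique.

For the last claim, suppose that $f=\sum_{i\le j}r_iv_i$ decays faster than every power of $n$. We use induction on $j$. For $j=0$, the sequence $f$ is rational and hence zero. For $j>0$ we may assume $r_j\ne0$. Then $\Delta(f/r_j)$ also decays faster than every power, and it is an $\mathbb R(n)$-linear combination of $v_0,\dots,v_{j-1}$. By induction it is zero. So $f/r_j$ is constant, and its decay makes it zero. ∎

**Lemma 3.3.** *Let $\mathcal F\subseteq\mathcal H$ be a finite-dimensional real subspace. There are a finite-dimensional space $\mathcal Q\subseteq\mathcal P$, with a Euclidean norm, and injective linear maps $R_N:\mathcal F\to\mathcal Q$ such that*

$$|f(i)-(R_Nf)(i/N)|\le o(1)\,\|R_Nf\|\qquad(N\to\infty),$$

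*uniformly for $f\in\mathcal F$ and for $i/N$ in any compact subset of $(0,\infty)$. If $f(n)\to0$, then $R_Nf\in\mathcal P_-$.*

*Proof.* By Lemma 3.2 and finite dimensionality, the map $f\mapsto f_M$ is injective on $\mathcal F$ for large $M$. Choose such an $M$, and a number $c$, so that its image lies in

$$\mathcal Q=\operatorname{span}\{t^j\log^kt:|j|\le M,\ k\le c\}.$$

Put $(R_Nf)(t)=f_M(Nt)$. The map $g(t)\mapsto g(t/N)$ on $\mathcal Q$ has norm $O(N^M\log^cN)$. Hence, for any fixed norm on $\mathcal F$, we have $\|f\|=O(N^M\log^cN)\|R_Nf\|$. The error in the statement is $O(N^{-M-1/2})\|f\|$, which gives the estimate. If $f(n)\to0$, then $P_j=0$ for all $j\ge0$, so $R_Nf\in\mathcal P_-$. ∎

The same estimate holds on tensor products of subspaces of $\mathcal F$, with $R_N$ applied in every variable. To see this, expand in bases whose images under $R_N$ are orthonormal.

### 3.2 Integrals That Ignore Order

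Let $0<t_0<t$. A *control* is a continuous map $u:[t_0,t]\to\mathbb R^B$ satisfying everywhere

$$u_b>0\ \ (b\in B),\qquad u_1:=1-\sum_{b\in B:\,\alpha_b=1}u_b>0.$$

It describes the rescaled rates at which letters are read.

Consider kernels $\kappa_\beta$, indexed by words $\beta=b_1\cdots b_r\in B^*$, of which finitely many are nonzero. For the empty word, $\kappa_\varepsilon$ is a real number. For $r\ge1$ we require

$$\kappa_\beta(t_1,\dots,t_r)\in\mathcal P\otimes\mathcal P_-^{\otimes(r-1)}.$$

The decay in every variable except the first will come from the factor $1/i$ in uniform attention. Define

$$I(u)=\sum_\beta\ \int_{t_0<t_1<\dots<t_r<t}\kappa_\beta(t_1,\dots,t_r)\prod_{j=1}^r u_{b_j}(t_j)\,dt_1\cdots dt_r.\tag{3}$$

**Lemma 3.4.** *Let $u$ be a control. Suppose that $I(\tilde u)=0$ for every control $\tilde u$ with $\int\tilde u=\int u$. Then $\kappa_\beta=0$ for $|\beta|\ge2$, and $\kappa_b$ is constant for every $b\in B$.*

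*Proof.* Let $r$ be the largest length of a word with a nonzero kernel. We may assume that it exists and that $r\ge1$. Let $I_r$ be the part of (3) with $|\beta|=r$.

For a smooth, compactly supported $y:(t_0,t)\to\mathbb R^B$ and small $\epsilon$, the function $u+\epsilon y'$ is a control with the same integral as $u$. So the polynomial $\epsilon\mapsto I(u+\epsilon y')$ vanishes. Its coefficient of $\epsilon^r$ gives

$$I_r(y')=0.\tag{4}$$

Choose disjoint open intervals $J_1<\dots<J_r$ in $(t_0,t)$ and smooth functions $g_j$ compactly supported in $J_j$. Let $\mathbf 1_b$ denote the unit vector of $b$. Substitute $y=\sum_j\epsilon_jg_j\mathbf 1_{b_j}$ in (4). The coefficient of $\epsilon_1\cdots\epsilon_r$ is $\int\kappa_\beta\prod_jg_j'(t_j)$. Integration by parts shows that $\partial_1\cdots\partial_r\kappa_\beta$ vanishes on the domain of integration, and hence everywhere by analyticity. Differentiation is injective on $\mathcal P_-$, so

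$$\partial_1\kappa_\beta=0\qquad\text{for all }|\beta|=r.$$

This finishes the proof if $r=1$.

Suppose $r\ge2$. Substitute $y=z+\sum_{j\ge3}\epsilon_jg_j\mathbf 1_{b_j}$ in (4), where $z$ is any smooth $\mathbb R^B$-valued function compactly supported in $J_2$. Take the coefficient of $\epsilon_3\cdots\epsilon_r$. The kernels do not depend on $t_1$, so we can integrate out $t_1$ and obtain

$$\sum_{b,c\in B}\int f_{bc}(t_2)\,z_b(t_2)\,z_c'(t_2)\,dt_2=0,$$

where

$$f_{bc}(t_2)=\int\kappa_{bcb_3\cdots b_r}\prod_{j\ge3}g_j'(t_j)\,dt_3\cdots dt_r\ \in\mathcal P_-.$$

First let $z_b=g$ be the only nonzero coordinate. Then $\int f_{bb}'g^2=0$ for all $g$. So $f_{bb}$ is constant, and therefore zero.

Next let $b\ne c$, let $z_c=g$, let $z_b$ equal $1$ near the support of $g$, and let the other coordinates vanish. Then $\int f_{bc}g'=0$ for all $g$, so $f_{bc}=0$ as well.

The intervals and the $g_j$ were arbitrary. Hence $\partial_3\cdots\partial_r\kappa_\beta=0$, and so $\kappa_\beta=0$, for all $|\beta|=r$. This contradicts the choice of $r$. ∎

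### 3.3 Proof of Proposition 3.1

A *block* is one of the words $h(a)$, or the end marker. For $1\le k\le\ell$, a *test of level $k$* consists of a guard of $F_k$, a block, and a position in that block. Its value on $w\in\Sigma^*$ is the value of the guard at that position when the block is read directly after $h(w)$. There is one more test, of level $\ell+1$: the first coordinate of the output at the end marker.

A test is *frozen* in a window if it has one and the same sign on all continuations, for all $N$ of the window.

Start with any window whose box meets $Z$. Suppose that all tests of levels at most $k$ are frozen, where $0\le k\le\ell$, and let $\Phi$ be a test of level $k+1$. We construct a window whose box meets $Z$, whose continuations are among the old ones, and in which $\Phi$ is frozen. There are finitely many tests and the last one decides acceptance, so this proves the proposition. We freely pass to infinite subsets of the indices $N$.

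**Step I: A linear recurrence.** Let $\mathbf s^j(w)$ be the sum of the vectors $\mathbf x^j_i$ over all positions up to the end of $h(w)$. Because of the mask, this sum does not depend on what follows.

Let $w$ be a continuation of length $n$. We claim that for $j\le k$, at any given position of any given next block,

$$\mathbf x^j=\mathbf c(n)+\sum_{j'<j}A_{j'}(n)\,\mathbf s^{j'}(w),$$

where the coefficients are rational functions independent of $w$ and $N$, and $A_{j'}(n)=O(1/n)$.

For $j=0$ this holds because $q$ is a multiple of the period of $\rho$. For $j>0$, the frozen tests select a single affine piece of $F_j$. Its arguments are $\mathbf x^{j-1}$ and two averages. Each average is $\mathbf s^{j-1}(w)$ plus some vectors $\mathbf x^{j-1}$ of the current block, divided by $qn$ plus a constant. The claim follows by induction.

Stack $\mathbf s^0,\dots,\mathbf s^k$ into a vector $\mathbf s\in\mathbb R^D$. Summing the claim over the block $h(a)$, and substituting it into $\Phi$, gives

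$$\mathbf s(wa)=(\mathrm{Id}+A_a(n))\,\mathbf s(w)+\mathbf c_a(n),\qquad 
\Phi(w)=\mathbf d(n)\,\mathbf s(w)+d_0(n).\tag{5}$$

All coefficients are rational in $n$. Each $A_a$ is strictly lower triangular and is $O(1/n)$.

**Step II: Removing the letter 1.** Starting beyond all poles, with initial values $\mathrm{Id}$ and $0$, define

$$U(n+1)=(\mathrm{Id}+A_1(n))U(n),\qquad \mathbf s_*(n+1)=(\mathrm{Id}+A_1(n))\mathbf s_*(n)+\mathbf c_1(n).$$

Solving row by row shows that all entries lie in $\mathcal H$. The matrix $U$ is unitriangular, and its entries are $O(\log^Dn)$. So the entries of $U^{-1}$ also lie in $\mathcal H$ and grow at most polylogarithmically.

Put $\mathbf z(w)=U(n)^{-1}(\mathbf s(w)-\mathbf s_*(n))$. Then (5) becomes

$$\mathbf z(wa)=\mathbf z(w)+E_a(n)\mathbf z(w)+\mathbf e_a(n),$$

where

$$E_a=U(n+1)^{-1}(A_a-A_1)U(n),\qquad 
\mathbf e_a=U(n+1)^{-1}\big((A_a-A_1)\mathbf s_*+\mathbf c_a-\mathbf c_1\big).$$

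We have $E_1=0$ and $\mathbf e_1=0$. Every $E_a$ is strictly lower triangular and tends to $0$.

Number the letters of a continuation $w$ from $0$ to $n-1$. An *occurrence* of $\beta=b_1\cdots b_r\in B^*$ is a tuple $|w_N|\le i_1<\dots<i_r<n$ whose letters spell $\beta$. The empty word has one occurrence. Unrolling the recurrence gives

$$\Phi(w)=\sum_{|\beta|\le D}\ \sum_{\text{occurrences of }\beta}K^N_\beta(i_1,\dots,i_r;n),\tag{6}$$

where

$$K^N_\varepsilon(n)=\mathbf d(n)U(n)\mathbf z(w_N)+\mathbf d(n)\mathbf s_*(n)+d_0(n),$$

$$K^N_\beta=\mathbf d(n)U(n)\,E_{b_r}(i_r)\cdots E_{b_2}(i_2)\,\big(E_{b_1}(i_1)\mathbf z(w_N)+\mathbf e_{b_1}(i_1)\big).$$

Longer words contribute nothing, since a product of $D$ strictly lower triangular matrices vanishes.

Let $\mathcal F$ be the real span of the entries of all $E_b$, all $\mathbf e_b$, $\mathbf dU$ and $\mathbf d\mathbf s_*+d_0$. Let $\mathcal F_-$ be its subspace of sequences tending to $0$. These spaces do not depend on $N$. We have $K^N_\varepsilon\in\mathcal F$, and for $r\ge1$,

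$$K^N_\beta\in\mathcal F\otimes\mathcal F_-^{\otimes(r-1)}\otimes\mathcal F.$$

We will need no bound on $\mathbf z(w_N)$.

**Step III: Passing to the limit.** Apply Lemma 3.3 to $\mathcal F$. Put $\alpha(\beta)=\sum_j\alpha_{b_j}$ and

$$\lambda_N=\max_\beta N^{\alpha(\beta)}\|R_NK^N_\beta\|.$$

If $\lambda_N=0$ for infinitely many $N$, then all kernels vanish for these $N$, because $R_N$ is injective. Keeping the large ones among these $N$ freezes $\Phi$ with sign $0$.

Otherwise, pass to a subsequence on which $\lambda_N>0$ and each $N^{\alpha(\beta)}R_NK^N_\beta/\lambda_N$ converges. Call the limit $\kappa_\beta(t_1,\dots,t_r;t)$. These limits are not all zero. They are in $\mathcal P$ with respect to $t$, and for fixed $t$ they are kernels as in Section 3.2.

A continuation contains $O(N^{\alpha(\beta)})$ occurrences of $\beta$. All ratios $i_j/N$ and $n/N$ stay in a compact subset of $(0,\infty)$. So (6) and Lemma 3.3 give, uniformly over all continuations,

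$$\frac{\Phi(w)}{\lambda_N}=\sum_\beta N^{-\alpha(\beta)}\sum_{\text{occurrences of }\beta}\kappa_\beta\Big(\frac{i_1}N,\dots,\frac{i_r}N;\frac nN\Big)+o(1).\tag{7}$$

**Step IV: Finding a good order.** Let $t_0=\tau(\xi^-)$. A control $u$ on $[t_0,t]$ *ends at* the point with coordinates $\xi_a=\xi^-_a+\int u_a$. This point satisfies $\tau(\xi)=t$. Every $\xi\in C$ is the end of a constant control. Let $I_t$ be the integral (3) with the kernels $\kappa_\beta(\cdot\,;t)$.

We claim that $I_t(u)\ne0$ for some control that ends in $Z\cap C$. Suppose not. By Lemma 3.4, the functions $\kappa_\beta$ with $|\beta|\ge2$, and the functions $\partial_1\kappa_b$, all vanish whenever $t\in\tau(Z\cap C)$. There are two cases.

- One of these functions is not identically zero. Fixing its other arguments suitably gives a nonzero $\varphi_1\in\mathcal P$ that vanishes on $\tau(Z\cap C)$.
- All of them are identically zero. Then $\kappa_\varepsilon$ and the $\kappa_b$ depend only on $t$ and are not all zero. Every $\xi\in Z\cap C$ satisfies
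$$\kappa_\varepsilon(\tau(\xi))+\sum_{b\in B}\kappa_b(\tau(\xi))(\xi_b-\xi^-_b)=0.$$

In both cases $Z\cap C$ lies in a wall, which is impossible because $Z$ is curved.

**Step V: The new window.** Fix a control $u$ on $[t_0,t]$ that ends at some $\xi\in Z\cap C$ and has $I_t(u)\ne0$. Let $\eta>0$ be small.

Extend $w_N$ to a word $w'_N$ of length $\lfloor(t-\eta)N\rfloor$ as follows. Cut $[t_0,t-\eta]$ into equal intervals $J$, and cut the new positions correspondingly. In the part belonging to $J$, put $\lfloor N^{\alpha_b}\int_Ju_b\rfloor$ copies of each $b\in B$, and fill the rest with the letter $1$. There is enough room for large $N$, since $u_1>0$.

Let the number of intervals tend to infinity sufficiently slowly. Then the measure with mass $N^{-\alpha_b}$ at $i/N$, for each new $b$-position $i$, converges weakly to the measure with density $u_b$ on $[t_0,t-\eta]$.

The new window has the prefixes $w'_N$. Its lower corner has coordinates $\xi^-_a+\int_{t_0}^{t-\eta}u_a$, and its upper corner has coordinates $\xi_a+\eta$. For small $\eta$, this box lies in $C$, contains $\xi$, and has sides of length $O(\eta)$.

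Evaluate (7) on a continuation of the new window. We have $n/N=t+O(\eta)+o(1)$. The occurrences inside $w'_N$ contribute $I_t(u)+O(\eta)+o(1)$, by weak convergence and because the limit measures have no atoms. The other occurrences of $\beta$ number at most $(O(\eta)+o(1))N^{\alpha(\beta)}$. Hence, uniformly,

$$\Phi(w)/\lambda_N=I_t(u)+O(\eta)+o(1).$$

Choose $\eta$ small and discard finitely many $N$. Then $\Phi$ is frozen with the sign of $I_t(u)$. ∎

## 4 Characterizing Limit Shapes

We keep the notation of Section 3. Walls need not be hyperplanes, but the invariance of a limit shape under dilations removes all the other possibilities.

**Lemma 4.1.** *Let $L$ be semialgebraic. If $L^\alpha$ is not polyhedral, then its boundary in $O$ contains a curved set.*

*Proof.* For $m=1$ every limit shape is empty or all of $O$, so let $m\ge2$. Let $Y$ be the boundary of $L^\alpha$ in $O$, and suppose that it contains no curved set.

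We use two standard facts (Bochnak et al., 1998, Chapter 2). A semialgebraic set is a finite disjoint union of connected semialgebraic analytic submanifolds. Also, $\dim(\overline X\setminus X)<\dim X$ for every nonempty semialgebraic $X$.

Decompose $Y$ in this way. Since $Y\subseteq V$, all pieces have dimension at most $m-1$. Let $Z$ be a piece of dimension $m-1$. It is not curved, so some nonempty relatively open $Z'\subseteq Z$ satisfies an equation (2). The closures of the other pieces meet $Z$ in dimension at most $m-2$. After removing them, we may assume that $Z'$ is open in $Y$.

Let $\xi\in Z'$. Dilations preserve $Y$, so $\lambda^\alpha\xi\in Z'$ for $\lambda$ near $1$. Substituting this point in (2), with $t=\lambda\tau(\xi)$, gives

$$\varphi_1(t)+\sum_{b\in B}\varphi_b(t)\,t^{\alpha_b}\,\frac{\xi_b}{\tau(\xi)^{\alpha_b}}=0$$

for all $t$ in an interval. On any interval, the functions $t^\gamma\log^kt$ with $\gamma\in\mathbb R$ and $k\in\mathbb N$ are linearly independent. In particular $\varphi_b\ne0$ for some $b\in B$, since otherwise $\varphi_1$ would vanish too.

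Choose a monomial $t^j\log^kt$ of this $\varphi_b$, and take the coefficient of $t^{j+\alpha_b}\log^kt$ in the equation. Distinct numbers in $(0,1]$ do not differ by an integer. So only letters of weight $\alpha_b$ contribute, and $\varphi_1$ can contribute only if $\alpha_b=1$. Multiplying by $\tau(\xi)^{\alpha_b}$, we obtain

$$c_1\tau(\xi)+\sum_{b'\in B:\,\alpha_{b'}=\alpha_b}c_{b'}\xi_{b'}=0,$$

where $c_b\neq0$ and the coefficients do not depend on $\xi$. The forms $\tau,\xi_2,\dots,\xi_m$ are linearly independent, so this equation defines a hyperplane through the origin. It contains $Z'$, and by analyticity it contains $Z$.

Take one such hyperplane for each piece of dimension $m-1$. In any resulting chamber, $Y$ has dimension at most $m-2$, so its complement there is connected and dense. The chamber is therefore contained in $L^\alpha$ or disjoint from the open set $S$. Since $L^\alpha$ is the closure of $S$, it is polyhedral. ∎

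**Proposition 4.2.** *Let $L$ be semialgebraic with $L^\alpha$ not polyhedral, and let $T$ and $h$ be as in Section 3. There are $\xi\in O\setminus V$ and words $w_N$, for infinitely many $N$, such that $\Psi(w_N)/N^\alpha\to\xi$ and*

$$T\text{ accepts }\hat h(w_N)\iff w_N\notin L.$$

*Proof.* Apply Proposition 3.1 to the curved set given by Lemma 4.1. The resulting box meets the boundary of $L^\alpha$. It therefore contains a point of $S$ and a point outside $L^\alpha\cup V$. Both are limits of rescaled counts of continuations. By (1), the continuations approaching the first point are eventually in $L$, and those approaching the second are eventually outside $L$. The decoder gives the same answer on both sequences, so it is wrong on one of them. ∎

*Proof of Theorem 1.1.* Suppose that $L^\alpha$ is not polyhedral, and let $T$ be any uniform decoder. Take $h(a)=a^q$ and $K=\{w:\hat h(w)\in L\}$. The property $K$ is semialgebraic with leading forms $p^\alpha(q\xi)$, so $K^\alpha=q^{-1}L^\alpha$ is not polyhedral. Proposition 4.2, applied to $K$, gives infinitely many inputs on which $T$ disagrees with $L$. ∎

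The rescaled counts of these inputs converge to a point at which no leading form of $L$ vanishes. This is the claim about non-borderline errors made in the introduction.

For scale-invariant properties, the theorem is an exact characterization.

**Corollary 4.3.** *Let $X\subseteq O$ be defined by a Boolean combination of integer polynomial inequalities. Suppose that $X$ is the closure of its interior in $O$ and is invariant under the dilations of some scale $\alpha$. Then $L=\{w:\Psi(w)\in X\}$ is recognized by a uniform decoder if and only if $X$ is polyhedral. In that case one layer suffices.*

*Proof.* Invariance gives $S=X\setminus V$, so $L^\alpha=X$, and Theorem 1.1 applies. Conversely, if $X$ is polyhedral, then membership is a Boolean combination of homogeneous linear inequalities in the letter frequencies. One layer computes these frequencies and evaluates the combination. ∎

## 5 Applications

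### 5.1 Properties Lost under Masking

*Proof of Corollary 1.2.* We use the following criterion. Suppose that $p^\alpha$ is irreducible over $\mathbb R$, has degree at least two, and takes both signs on $O$. Then the limit shape of $p>0$ is not polyhedral. Indeed, it is neither empty nor all of $O$. If it were polyhedral, its boundary would contain an open piece of a hyperplane, and the linear form of that hyperplane would divide $p^\alpha$.

For $L_k$, take $p=x_a^k-x_b+1$ and $\alpha=(1/k,1)$. For the product, take $p=x_ax_b-x_c$ and $\alpha=(1/2,1/2,1)$. Theorem 1.1 applies in both cases.

For the last property, choose $q$ even and put $h(1)=(ab)^{q/2}$ and $h(2)=a^q$. The words $w$ for which $\hat h(w)$ has the property are defined by one polynomial inequality. At the scale $(1,1/2)$ its leading form is $q^2x_2^2-qx_1$. The criterion and Proposition 4.2 finish the proof. ∎

The equality of uniform and average hard attention (Sälzer et al., 2026, Theorem 1.2) also fails under masking. Write $x_a=|w|_a$. By attending only to the start marker and two chosen letters, two masked average hard layers compute

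$$\frac{x_a}{x_a+x_b+1}\quad\text{and}\quad\frac{x_c}{x_c+x_d+1}.$$

Comparing them recognizes $x_a(x_d+1)>x_c(x_b+1)$. At the scale $(1,1,1,1)$ the leading form is $x_ax_d-x_bx_c$, so no uniform decoder recognizes this property.

### 5.2 What Remains Expressible

*Proof of Theorem 1.3.* (1) Define $H_0(i)=1$ and $H_k(i)=\sum_{j\le i}H_{k-1}(j)/j$. By induction, $H_k(i)\sim(\log i)^k/k!$.

Averaging the indicator of the start marker gives $H_0(i)/i$ at position $i$. Averaging the values $H_{k-1}(j)/j$ gives $H_k(i)/i$. After $k+1$ layers, the last position can compare $|w|_b/(n+1)$ with $H_k(n+1)/(n+1)$, where $n=|w|$. So we take $f(n)=H_k(n+1)$.

Any finite family of real polynomials in $x=|w|_b$ and $n$ has constant signs on a region $x\ge x_0$, $n\ge x^C$, because the highest power of $n$ dominates there. Every such region contains members and nonmembers of $M_f$. Hence $M_f$ is not semialgebraic.

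(2) Take $h(1)=a^q$, $h(2)=b^q$, $\alpha=(1,\gamma)$ and

$$Z=\{(t,cq^{\gamma-1}t^\gamma):t>0\}.$$

Since $\gamma$ is not an integer, $1$ and $t^\gamma$ are linearly independent over $\mathcal P$ on every interval. Thus $Z$ is curved. A box that meets $Z$ contains points strictly below and strictly above it. For continuations $w$ approaching these points, $\hat h(w)$ is eventually inside and outside $M_f$, respectively. By Proposition 3.1, no uniform decoder recognizes $M_f$. ∎

Theorem 1.1 cannot be strengthened to say that the property itself is linear, at least for real weights.

**Proposition 5.1.** *Write $x=|w|_a$ and $y=|w|_b$. The property "$x^2-2y^2=1$ and $y\ge1$" is recognized by a two-layer uniform decoder with real weights. It is not a Boolean combination of real linear inequalities.*

*Proof.* Use an end marker and no start marker, and put $\nu=x+y+1$. Averaging the indicator of the end marker twice gives $1/\nu^2$ at the last position. Accept if

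$$0<\frac{x-\sqrt2y}{\nu}<\frac4{3\nu^2},\qquad\text{equivalently}\qquad 0<x^2-2y^2<\frac{4(x+\sqrt2y)}{3\nu}.$$

The last bound is always below $2$. It exceeds $1$ when $x+y\ge4$, which holds for all solutions with $y\ge1$. The remaining solution $(1,0)$ is rejected.

A Boolean combination of linear inequalities is a finite union of convex sets. The equation has infinitely many solutions, so one of these sets would contain two solutions that are congruent modulo $2$. Their midpoint is a lattice point off the hyperbola, a contradiction. ∎

### 5.3 Softmax Attention and Polynomial C-RASP

Formulas of *polynomial C-RASP* are built from letter predicates, Boolean connectives and comparisons

$$p(\#\phi_1,\dots,\#\phi_r)>0,$$

where $p$ is an integer polynomial. The term $\#\phi$ counts the positions of the word, up to the current one, that satisfy $\phi$. A word is accepted if its last position satisfies the formula. Restricting $p$ to be linear gives the counting logic equivalent to C-RASP (Yang and Chiang, 2024).

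*Proof of Theorem 1.4.* Put the start marker at position $1$, and set all truth values to $0$ there. Fix a position $i\ge2$. Let $X$ be the count at $i$ of a predicate that has already been computed, and let $s\in[0,1]$ be a number stored at $i$.

Use $s$ as the query, the indicator of the start marker as the key, and the predicate as the value. The softmax head returns $X/(i-1+e^s)$. Subtracting this from the uniform average gives

$$G(s,X)=\frac Xi\cdot\frac{e^s-1}{i-1+e^s}.$$

Elementary estimates show that

$$e^{-s}\,\frac{sX}{i^2}\le G(s,X)\le e^{s}\,\frac{sX}{i^2},\qquad 0\le G(s,X)\le\frac{sX}{i}\le s.\tag{8}$$

The count $X=1$ is available, because $\operatorname{ReLU}(1-6|1/i-1/2|)$ is the indicator of position $2$.

Now consider a comparison $p>0$. Homogenize $2p-1$ to a degree $d\ge1$, using the count $1$ as the extra variable. Let $C$ be the sum of the absolute values of the coefficients, and put $\delta=1/(4Cd)$. Starting from $\delta$, apply $G(\cdot,1)$ a total of $d$ times. By (8), the result $s_0$ satisfies $0<s_0\le\delta i^{-d}$.

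For each monomial $X_1\cdots X_d$, start from $s_0$ and apply $G(\cdot,X_1),\dots,G(\cdot,X_d)$. By (8), the result is $s_0i^{-2d}X_1\cdots X_d$ times a factor in $[e^{-ds_0},e^{ds_0}]$. Summing with the coefficients gives

$$s_0i^{-2d}\,(2p-1+\mathrm{err}),\qquad |\mathrm{err}|\le Ci^d\cdot2ds_0\le\tfrac12 .$$

Since $2p-1$ is an odd integer, this value is positive if $p>0$ and negative otherwise.

A semialgebraic property has no nested comparisons. Its Boolean connectives can be evaluated on these nonzero values by negation, minimum and maximum, all of which ReLU networks compute. For a general formula, a threshold node turns each value into a truth value at every position, and we continue by induction on the formula. ∎

## 6 Concluding Remarks

**Related Work.** The framework, the unmasked construction and the two questions addressed here are due to Sälzer et al. (2026). C-RASP was introduced by Yang and Chiang (2024), linked to length generalization by Huang et al. (2025), and characterized algebraically by Yang et al. (2026). The known compilations of C-RASP into transformers also need a way to restore truth values, through layer normalization or threshold activations. Hahn (2020) limits soft attention through the small influence of single tokens, and Dooley et al. (2026) bound the VC dimension of real-valued softmax transformers. Theorem 1.4 shows that no bound valid for all exact softmax transformers can give Corollary 1.2.

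Several ingredients of the proofs have precedents. Making counting tests constant by restricting to smaller regions is the method of Behle et al. (2009) for majority logic, and of Yang et al. (2025) for C-RASP. There, the tests being fixed are linear in the counts. Here they depend on order and may be arbitrarily small, which is why Lemmas 3.3 and 3.4 are needed. Equation (6) is a discrete Volterra series (Brockett, 1976), and its limits are iterated integrals (Chen, 1977). The divide-and-difference argument in Lemma 3.2 is standard in difference algebra (cf. Karr, 1981). Obtaining $1/i$ from a start marker appears in Kazemnejad et al. (2023). Multiplying by linearizing softmax at small scores appears in Giannou et al. (2023).

**Future Work.** Proposition 5.1 uses an irrational weight. We do not know whether every semialgebraic property recognized by a uniform decoder with rational weights and no positional encoding is exactly linear. We also leave open the effect of layer normalization, and of encodings such as $i/n$ that depend on the total length.

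## References

- C. Behle, A. Krebs and S. Reifferscheid. Regular languages definable by majority quantifiers with two variables. *DLT*, 2009.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- R. W. Brockett. Volterra series and geometric control theory. *Automatica* 12, 1976.
- K.-T. Chen. Iterated path integrals. *Bulletin of the AMS* 83, 1977.
- G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak and A. Pillay. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999, 2026.
- A. Giannou, S. Rajput, J. Sohn, K. Lee, J. D. Lee and D. Papailiopoulos. Looped transformers as programmable computers. *ICML*, 2023.
- M. Hahn. Theoretical limitations of self-attention in neural sequence models. *TACL* 8, 2020.
- X. Huang, A. Yang, S. Bhattamishra, Y. Sarrof, A. Krebs, H. Zhou, P. Nakkiran and M. Hahn. A formal framework for understanding length generalization in transformers. *ICLR*, 2025.
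- M. Karr. Summation in finite terms. *Journal of the ACM* 28, 1981.
- A. Kazemnejad, I. Padhi, K. Natesan Ramamurthy, P. Das and S. Reddy. The impact of positional encoding on length generalization in transformers. *NeurIPS*, 2023.
- M. Sälzer, C. Köcher, A. Kozachinskiy, G. Zetzsche and A. W. Lin. The counting power of transformers. *ICLR*, 2026. arXiv:2505.11199.
- A. Yang and D. Chiang. Counting like transformers: Compiling temporal counting logic into softmax transformers. arXiv:2404.04393, 2024.
- A. Yang, M. Cadilhac and D. Chiang. Knee-deep in C-RASP: A transformer depth hierarchy. *NeurIPS*, 2025.
- A. Yang, B. Veseli, C. Barloy, M. Cadilhac, A. Krebs, C. Paperman, H. Straubing and M. Hahn. Algebraic decomposition theory for transformer length generalization. arXiv:2608.13433, 2026.
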